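# Kernel-based off-policy estimation with rare outcomes: The price of adapting to the variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mou, Ding, Wainwright and Bartlett gave a variance-dependent local risk for estimating a linear functional of an RKHS regression function without overlap. Their estimator attains it when the conditional variance is bounded below and can be estimated pointwise, and they asked whether assumptions on the variance can be dropped. We show that they cannot, even for binary outcomes and a known design. In their Sobolev model with continuous actions and a constant target policy, every estimator loses a polynomial factor once event probabilities may fall polynomially below an explicit level. For smoothness $s<2+q/2$, where $q$ is the action dimension, a stratified estimator matches this lower bound up to logarithms. In that range we thus identify both the critical level and the exponent of the loss. We also determine, for a known design, the worst-case loss over bounded kernels with eigenvalues $\lambda_j\le j^{-2r}$, $r\ge1/2$. It is of order $n^{1/(r+1)}$, and hence of order $n^{2/3}$ over all bounded kernels.

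## 1 Introduction

The difficulty of evaluating a policy from observational data depends on where the data fall and on how noisy they are there. In the classical nonparametric model with overlap, the efficient weights are the importance ratios, whatever the noise. Without overlap, the weights must trade bias against variance, so the best weights depend on the conditional variance function.

Mou, Ding, Wainwright and Bartlett [MDWB23] quantify this trade-off when the regression function lies in a ball of a reproducing kernel Hilbert space (RKHS). Their local minimax lower bound involves a functional $V_{\sigma,n}$ of the conditional variance $\sigma^2$. Their Theorem 3 attains it, up to constants and a higher-order term, provided that $\sigma^2\ge\underline\sigma^2$ and that $\sigma^2$ can be estimated pointwise to accuracy of order $\underline\sigma^2$. Their first open question is whether one can adapt to the variance without such assumptions.

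Binary outcomes, such as clicks or adverse events, would seem to be a favorable case. The variance $\mu(1-\mu)$ is a known function of the regression function $\mu$, and is as smooth as $\mu$. When events are rare, however, it has no useful lower bound. We determine how small the event probabilities can be before instance optimality fails, and how much is lost beyond that point.

### 1.1 An illustrative example

Let the state and the action be independent and uniform on the circle. Let $\mu$ lie in a Sobolev ball of order two, with $\nu\le\mu\le1/2$, and consider the value $\int\mu(x,0)\,dx$ of always playing action $0$. The *price of adaptation* is the smallest factor within which a single estimator attains the local risk at every such $\mu$. Up to logarithms, our results give the following.

| Floor on the event probability | Price of adaptation |
|---|---|
| $\nu\ge n^{-3/7}$ | $O(1)$ |
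| $n^{-3/5}\le\nu\le n^{-3/7}$ | $(n^{-3/7}/\nu)^{21/88}$ |
| $\nu\le n^{-3/5}$ | $n^{9/220}$ |

In this example, estimating the variance pointwise to accuracy $\nu$ requires $\nu\gtrsim n^{-1/3}$. Adaptation therefore remains possible well beyond the reach of pointwise estimation, but not indefinitely.

### 1.2 Our contributions

Throughout, the outcomes are binary, and both the state distribution and the behavioral policy are known. This knowledge strengthens our lower bounds, and our estimators use it.

- For a constant target policy in the continuous-action Sobolev model of [MDWB23], we prove a polynomial lower bound on the price. It holds in all dimensions and for every smoothness that gives an RKHS (Theorem 1).
- When $s<2+q/2$, we compute the local risk at every instance and match the lower bound, both up to logarithms (Proposition 1 and Theorem 2).
- For polynomial eigenvalue decay, we find the worst-case price over bounded kernels, designs and functionals, up to constants (Theorem 3).

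**Notation.** Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the smoothness and dimension parameters. All results are for $n$ larger than such a constant. We write $|\cdot|$ for the maximum norm of a vector and the Lebesgue measure of a set, and we set $0/0=0$.

### 1.3 Related work

**Moduli of continuity and local risks.** Over a convex class, a modulus of continuity governs the minimax risk of a linear functional, and affine estimators nearly attain it [DL91, JN09]. Our Lemma 1 is a version of this duality. Attaining a local modulus at all instances simultaneously is possible for point evaluation of convex functions [CL15], and can fail in location estimation [CV25].

The closest positive result is due to Patschkowski and Rohde [PR16]. They show that pointwise density estimation can adapt to small values of the density for Hölder smoothness at most two. Lemma 5 adapts their idea. Theorem 1 shows that such adaptivity fails for a functional that also averages over states in a Sobolev ball.

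**Unknown heteroskedasticity.** In linear models, a smooth variance function can be adapted to at no asymptotic cost [Car82]. Polynomial lower bounds are known when each observation has an arbitrary unknown variance; see [CS26] for linear regression. In our model there is no separate variance parameter at all.

**Competitive ratios in off-policy evaluation.** Ma, Zhu, Jiao and Wainwright [MZJW22] use a ratio of risks to measure the cost of an unknown behavioral policy in multi-armed bandits. We use the same criterion for the variance. One step of our construction is the moment matching with an atom at zero that Wu and Yang [WY19] used for support size estimation.

## 2 Problem set-up and preview

We observe $n$ i.i.d. pairs $(Z_i,Y_i)$. The state-action pair $Z_i=(X_i,A_i)$ has a known law $P$, and $Y_i\mid Z_i\sim\mathrm{Ber}(\mu(Z_i))$. We write $Pf=\int f\,dP$. Let $\mathbb H$ be an RKHS with a bounded kernel and norm $\|\cdot\|$, and let $L\ne0$ be a bounded linear functional on $\mathbb H$. The goal is to estimate $L(\mu)$ for $\mu$ in
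$$
\mathcal M_\nu=\{\mu\in\mathbb H:\ \|\mu\|\le\tfrac12,\ \ \nu\le\mu\le\tfrac12\}.
$$
Since $\mu/2\le\sigma^2\le\mu$, the floor $\nu\ge0$ plays the role of $\underline\sigma^2$.

Our benchmark is the local modulus
$$
W_n(\mu)=\sup\Big\{|L(f)|:\ \|f\|\le1,\ \ P\frac{f^2}{\mu+|f|}\le\frac1n\Big\}.
$$
The quantity $V_{\sigma,n}/\sqrt n$ of [MDWB23] is the same supremum under the constraint $P(f^2/\sigma^2)\le1/(4n)$. Hence
$$
V_{\sigma,n}^2/n\le W_n^2(\mu). \tag{1}
$$
The extra $|f|$ in the denominator is the usual Hellinger correction. It reflects the fact that a perturbation producing less than one expected event cannot be reliably detected, even where $\mu=0$.

For a bounded weight function $g$, define
$$
b(g)=\sup_{\|f\|\le1}|L(f)-P(gf)|,\qquad
J(g;\mu)=b(g)^2+\frac{P(g^2\mu)}n+\frac{\|g\|_\infty^2}{n^2}.
$$
The estimator $n^{-1}\sum_ig(Z_i)Y_i$ has mean-squared error at most $J(g;\mu)$.

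**Lemma 1.** *We have $\frac17W_n^2(\mu)\le\inf_gJ(g;\mu)\le3W_n^2(\mu)$.*

See Section 4.1 for the proof. Thus an oracle that knows the variance function up to a constant factor attains risk $O(W_n^2(\mu))$. The price of adaptation is
$$
\mathcal C_n(\nu)=\inf_{\hat\tau}\sup_{\mu\in\mathcal M_\nu}
\frac{\mathbb E_\mu(\hat\tau-L(\mu))^2}{W_n^2(\mu)}.
$$
By (1), every lower bound on $\mathcal C_n(\nu)$ also holds with $V_{\sigma,n}^2/n$ in the denominator.

## 3 Main results and their consequences

### 3.1 A lower bound for continuous actions

Consider the model of [MDWB23, Section 3.3.2]. The law $P$ is uniform on the torus $\mathbb T^d\times\mathbb T^q$, where $d,q\ge1$. We put $D=d+q$ and
$$
\|f\|^2=\sum_{j\in\mathbb Z^D}(1+\|j\|_2^2)^s|\hat f(j)|^2,\qquad s>D/2.
$$
The target policy always plays action $0$, so that $L(f)=\int f(x,0)\,dx$. Define the exponents
$$
\beta=s-\frac q2,\qquad \gamma=\frac\beta s,\qquad
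\alpha=\frac{\beta+D}{\beta+D-\gamma D/2},\qquad \kappa=\alpha\gamma(1-\gamma),
$$
and the levels
$$
\nu_0=n^{-\beta/(\beta+q)},\qquad \nu_*=n^{-\beta/(\beta+D)},\qquad \bar\nu=\max\{\nu,\nu_0\}.
$$

**Theorem 1.** *For every $s>D/2$ and $0\le\nu\le\nu_*$,*
$$
\mathcal C_n(\nu)\ge c\,(\nu_*/\bar\nu)^\kappa .
$$

See Section 4.3 for the proof.

Since $d\ge1$, the ratio $\nu_*/\nu_0$ is a positive power of $n$, so the price is polynomial when no floor is imposed. Informally, the hard instances place most events in a few small patches, each of which produces about one event. The oracle uses a wide bandwidth in the action on these patches and a narrow one elsewhere. An estimator that cannot locate the patches must use a common bandwidth.

In this model, the loss comes from the lack of overlap. Suppose that the target policy instead had an importance ratio bounded above and below by positive constants. Inverse propensity weighting would then have risk $O(P\mu/n)$. Taking $f=\mu/\sqrt{nP\mu}$ if $nP\mu\ge1$, and $f=1/n$ otherwise, gives $W_n^2\gtrsim P\mu/n$. The price would therefore be bounded.

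### 3.2 Achieving the lower bound

We now assume that $D/2<s<2+q/2$, or equivalently $d/2<\beta<2$. This range is nonempty when $d\le3$. Write
$$
v(x)=\mu(x,0),\qquad I(\mu)=\int(v(x)+\nu_0)^\gamma\,dx .
$$

**Proposition 1.** *If $D/2<s<2+q/2$, then every $\mu\in\mathcal M_0$ satisfies*
$$
\frac{c}{\log n}\,n^{-\gamma}I(\mu)\le W_n^2(\mu)\le C\,n^{-\gamma}I(\mu).
$$

See Section 4.4 for the proof. The lower bound uses only nonnegative perturbations $f$, for which $\mu+cf$ is a valid regression function in the unit ball. Up to a logarithm, $W_n^2(\mu)$ is therefore also a two-point lower bound at $\mu$.

Our estimator uses the scales
$$
h=\bar\nu\,(\nu_*/\bar\nu)^\alpha,\qquad u=h^{1-\gamma}\bar\nu^\gamma,\qquad \eta=(uh)^{1/(2\beta)},
\tag{2}
$$
and $h'=C_0h\log n$ for a large constant $C_0$. Split the data into three folds of size $n_1=\lfloor n/3\rfloor$. For a given fold, a set $E$ of states and a bandwidth $\Delta\le1/2$, let
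$$
\hat m_E(\Delta)=\frac{\#\{i:\ Y_i=1,\ X_i\in E,\ |A_i|\le\Delta\}}{n_1(2\Delta)^q}.
$$

> **Stage I.** On the first fold, compute
> $$\hat v(x)=\frac{\#\{i:\ Y_i=1,\ |X_i-x|\le\eta,\ |A_i|\le\eta\}}{n_1(2\eta)^D}.$$
> Form the strata $E_0=\{\hat v<h'\}$ and $E_j=\{2^{j-1}h'\le\hat v<2^jh'\}$ for $j\ge1$. Discard those of measure zero.
>
> **Stage II.** On the second fold, compute for each stratum $E$
> $$T_E=\nu_0+\hat m_E\big(n^{-1/(\beta+q)}\big),\qquad \hat\Delta_E=\min\Big\{\tfrac12,\Big(\frac{T_E}{n|E|}\Big)^{1/(2s)}\Big\}.$$
>
> **Stage III.** On the third fold, compute $\hat\tau=\sum_E\hat m_E(\hat\Delta_E)$.

**Theorem 2.** *Let $D/2<s<2+q/2$ and $0\le\nu\le\nu_*$. For every $\mu\in\mathcal M_\nu$,*
$$
\mathbb E(\hat\tau-L(\mu))^2\le C\,(\nu_*/\bar\nu)^\kappa\,(\log n)^3\,W_n^2(\mu).
$$

See Section 4.5 for the proof.

In this range of $s$, Theorems 1 and 2 determine $\mathcal C_n(\nu)$ within a factor of $\log^3n$. The classes $\mathcal M_\nu$ are nested, so the price is $O(\log^3n)$ for all $\nu\ge\nu_*$.

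Pointwise variance estimation needs a larger floor. The ball contains a bump of height $\asymp\nu$ and width $w\asymp\nu^{1/(s-D/2)}$, which produces of order $n\nu w^D$ events. Detecting it requires $\nu\gtrsim n^{-(2s-D)/(2s+D)}$, and this is polynomially larger than $\nu_*$.

### 3.3 The worst case over kernels

For $r\ge1/2$, let $\mathfrak P_r$ consist of all triples $(\mathbb H,P,L)$ whose kernel satisfies $\mathcal K(z,z)\le1$ and has $L^2(P)$-eigenvalues $\lambda_j\le j^{-2r}$.

**Theorem 3.** *For every $r\ge1/2$,*
$$
\sup_{(\mathbb H,P,L)\in\mathfrak P_r}\mathcal C_n(0)\asymp n^{1/(r+1)}.
$$

See Section 4.6 for the proof.

When $r=1/2$, the eigenvalue condition follows from $\sum_j\lambda_j\le1$. The worst-case price over all kernels bounded by one is therefore of order $n^{2/3}$. Unlike Theorem 1, the lower bound here uses a kernel that depends on $n$. Its functional is an average treatment effect in a uniformly randomized trial, so for general kernels even overlap does not remove the price.

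## 4 Proofs

### 4.1 Proof of Lemma 1

Write $W=W_n(\mu)$, and let $f$ be feasible in its definition. Apply the Cauchy–Schwarz inequality on $\{|f|\le\mu\}$, and use $|f|\le2f^2/(\mu+|f|)$ elsewhere. This gives
$$
|L(f)|\le b(g)+\sqrt{2P(g^2\mu)/n}+2\|g\|_\infty/n\le\sqrt{7J(g;\mu)}.
$$

Conversely, let $\mathcal G=\{g:\|g\|_\infty\le nW,\ P(g^2\mu)\le nW^2\}$, a convex and weak-star compact set. We claim that for each $f$ in the unit ball, some $g\in\mathcal G$ has $L(f)-P(gf)\le W$. If $f$ is feasible, take $g=0$. Otherwise, choose $t\in(0,1)$ such that $tf$ meets the integral constraint with equality, and take
$$
g=nW\,\frac{tf}{\mu+t|f|}.
$$
Then $g\in\mathcal G$ and $P(gf)=W/t\ge L(f)$, proving the claim. By Sion's minimax theorem, a single $g\in\mathcal G$ has $b(g)\le W$. It satisfies $J(g;\mu)\le3W^2$. ∎

### 4.2 Set-up for auxiliary results

**Scales.** Put $\Delta_t=(t/n)^{1/(2s)}$. Direct calculation gives
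$$
\Delta_t^{2\beta}=\frac{t}{n\Delta_t^q}=\Big(\frac tn\Big)^\gamma=\nu_0^2\Big(\frac t{\nu_0}\Big)^\gamma,
\qquad \frac1{n\Delta_t^q}\le\nu_0\ \text{ for }t\ge\nu_0. \tag{3}
$$
The scales in (2) satisfy $\bar\nu\le u\le h$, $h\ge\nu_*$, and
$$
nh\eta^D=1,\qquad (u/\bar\nu)^\gamma=(h/\bar\nu)^{\gamma(1-\gamma)}=(\nu_*/\bar\nu)^\kappa. \tag{4}
$$
Moreover, uniformly in $\nu\le\nu_*$,
$$
\Delta_u^\beta/u,\quad \Delta_u/\eta,\quad \eta,\quad h\quad\text{are all at most }n^{-c}. \tag{5}
$$
The first bound follows from (3) and $u/\nu_0\ge(\nu_*/\nu_0)^{1-\gamma}$. The second follows from the first and $\eta^\beta\ge u$. The third follows from $\eta^D\le1/(n\nu_*)$. Finally, $h\eta^d=1/(n\eta^q)\le\nu_0\le u$, so $h^2\le\eta^{2\beta-d}$, and $2\beta>d$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For vector arguments, take the product over coordinates. For small $w$, the $H^s(\mathbb T^m)$-norm of $\chi(\cdot/w)$ is at most $Cw^{m/2-s}$.

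**Lemma 2.** *Suppose that $T$ multiplies the $j$th Fourier coefficient by a number of modulus at most $C\min\{1,w|j|\}^k$, where $k>\beta$ and $w\le1$. Then*
$$
\int|Tf(x,0)|^2\,dx\lesssim w^{2\beta}\|f\|^2 .
$$

*Proof.* Use Parseval's identity in $x$ and the Cauchy–Schwarz inequality in the action frequency. For a fixed state frequency, $O(2^{iq})$ frequencies have $|j|\in[2^i,2^{i+1})$. The resulting factor is at most
$$
C\sum_{i\ge0}2^{-2\beta i}\min\{1,2^iw\}^{2k}\lesssim w^{2\beta}.\qquad∎
$$

Fix a bounded function $K$ supported on $[-1,1]^q$, with integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. When $\beta<2$, we take the uniform density. Put $K_\Delta=\Delta^{-q}K(\cdot/\Delta)$. Applied to a function $m$ of the action alone, Lemma 2 gives
$$
\Big|\int K_\Delta m-m(0)\Big|\lesssim\Delta^\beta\|m\|_{H^s}. \tag{6}
$$
Since $\int\|f(x,\cdot)\|_{H^s}^2\,dx\le\|f\|^2$, the weight $g(x,a)=K_{\Delta(x)}(a)$ satisfies
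$$
b(g)^2\lesssim\int\Delta(x)^{2\beta}\,dx \tag{7}
$$
for any measurable bandwidth $\Delta(x)\le1/2$.

**Lemma 3.** *Consider two priors on $\mu$, indexed by $\iota\in\{0,1\}$, whose marginal laws for the data are within total variation distance $0.1$. Let $|\tau_1-\tau_0|\ge0.9\theta$. Suppose that under prior $\iota$, with probability at least $0.9$,*
$$
\mu\in\mathcal M_\nu,\qquad W_n(\mu)\le w,\qquad |L(\mu)-\tau_\iota|\le\theta/5 .
$$
*Then $\mathcal C_n(\nu)\ge c\,\theta^2/w^2$.*

*Proof.* The test that selects the $\tau_\iota$ nearest to $\hat\tau$ errs with probability at least $0.45$ under one of the priors. Under that prior, with probability at least $0.35$, the displayed conditions hold and $|\hat\tau-L(\mu)|\ge\theta/4$. ∎

The next lemma describes the data generated by randomly placed patches. Let $\Xi$ be a Poisson process of nonnegative functions with finite intensity measure $\Pi$. Given a deterministic *background* $\lambda_0\ge0$, set
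$$
\lambda=\lambda_0+\sum_{\varphi\in\Xi}\varphi,\qquad \mu=1-e^{-\lambda}. \tag{8}
$$
For a fixed design and a nonzero vector $\mathbf m\in\mathbb N_0^n$, define
$$
\Lambda(\mathbf m)=\int\prod_{i=1}^n\frac{e^{-\varphi(Z_i)}\varphi(Z_i)^{m_i}}{m_i!}\,d\Pi(\varphi)
+\sum_{i=1}^n\lambda_0(Z_i)\mathbf 1\{\mathbf m=e_i\}.
$$

**Lemma 4.** *Conditionally on the design, the total variation distance between the laws of $(Y_i)$ under two priors of the form (8) satisfies the following bounds.*

*(a) It is at most $\sum_{\mathbf m}|\Lambda(\mathbf m)-\Lambda'(\mathbf m)|$.*

*(b) If the priors share $\Pi$, and $\sum_i\varphi(Z_i)\le S$ for $\Pi$-almost every $\varphi$, then its square is at most*
$$
e^S\sum_i\frac{(\lambda_0(Z_i)-\lambda_0'(Z_i))^2}{\int\varphi(Z_i)\,d\Pi(\varphi)}.
$$

*Proof.* Generate $Y_i=\mathbf 1\{N_i\ge1\}$, where the $N_i\sim\mathrm{Poi}(\lambda(Z_i))$ are independent given $\lambda$. Each patch contributes an independent vector of Poisson counts, and we view the background counts as unit vectors. By the marking theorem [LP17], $N=\sum_{\mathbf m}\mathbf m\,C_{\mathbf m}$ with independent $C_{\mathbf m}\sim\mathrm{Poi}(\Lambda(\mathbf m))$. Coupling these variables proves (a).

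The squared Hellinger distance between the two Poisson families is at most $\sum_{\mathbf m}(\sqrt{\Lambda(\mathbf m)}-\sqrt{\Lambda'(\mathbf m)})^2$. In (b), only the terms $\mathbf m=e_i$ differ, and for these both means are at least $e^{-S}\int\varphi(Z_i)\,d\Pi$. ∎

### 4.3 Proof of Theorem 1

Fix a small constant $\epsilon>0$. The constants $C$ below do not depend on $\epsilon$. Put
$$
\theta=\epsilon\Delta_u^\beta,\qquad M=\lceil\log n\rceil .
$$
By (5), we have $M^3\theta\le\epsilon u$ and $2\Delta_u\le\eta$.

**Construction of problem instances.** For $y\in\mathbb T^d$, define the patch
$$
\varphi_y(x,a)=h\,\chi\big((x-y)/\eta\big)\,\chi(a/\eta).
$$
Let $B=L(\varphi_y)\asymp h\eta^d=1/(n\eta^q)$. Then $\int\varphi_y(x,a)\,dy=B\chi(a/\eta)$.

Let $t_i=(1-\cos(i\pi/M))/2$ for $0\le i\le M$. Give weight one to $t_0$ and $t_M$, and weight two to the other nodes. Let $\rho_0$ and $\rho_1$ be the resulting measures on the nodes of even and odd index, respectively. The identity $\sum_{i=0}^{2M-1}(-1)^i\cos(ji\pi/M)=0$, valid for $0\le j<M$, gives
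$$
\int t^j\,d\rho_0=\int t^j\,d\rho_1\qquad(0\le j<M). \tag{9}
$$
Each measure has mass $M$. The measure $\rho_0$ has a unit atom at zero, and all other nodes are at least $M^{-2}$.

Prior $\iota$ has the form (8), with two independent families of patches:

- *masking patches* $\varphi_y$, with intensity $(\epsilon u/B)\,dy$;
- *signal patches* $t\varphi_y$, for $t>0$, with intensity $(\theta/B)\,t^{-1}\rho_\iota(dt)\,dy$.

The total intensity is at most $2\epsilon u/B$. Under prior 1 the background is $2\bar\nu$. Under prior 0 it is
$$
2\bar\nu+\theta\big(\chi(a/\eta)-\chi(a/\Delta_u)\big).
$$
Thus prior 0 replaces some patches by a diffuse layer, with a hole around the target action. Both backgrounds are at least $2\bar\nu$, with equality when $|a|\le\Delta_u$. We verify the conditions of Lemma 3.

**Membership in the class.** Since $u\le\eta^\beta$, we have
$$
\|\mathbb E\lambda\|\le2\bar\nu+C\epsilon u\eta^{-\beta}+C\theta\Delta_u^{-\beta}\le2\bar\nu+C\epsilon .
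$$
The variance formula for Poisson sums, together with $uh=\eta^{2\beta}$, gives
$$
\mathbb E\|\lambda-\mathbb E\lambda\|^2\le C\,\frac{\epsilon u}B\,h^2\eta^{D-2s}\le C\epsilon .
$$
Because $s>D/2$, the space $\mathbb H$ is a Banach algebra that embeds in $L^\infty$. Hence $\|1-e^{-\lambda}\|\le2\|\lambda\|$ when $\|\lambda\|$ is small. Also $\mu\ge1-e^{-2\bar\nu}\ge\nu$. For small $\epsilon$, Markov's inequality gives $\mu\in\mathcal M_\nu$ with probability at least $0.99$.

**The local modulus is small.** With probability at least $0.99$, there are at most $Cu/B$ patches. On this event, the union $U$ of their supports in $x$ has measure at most $Cu/h=C(\bar\nu/h)^\gamma$. In addition, $\int\mu(x,a)\,dx\le Cu$ for every $a$.

Take $g(x,a)=K_{\Delta(x)}(a)$, with $\Delta(x)=\Delta_h$ on $U$ and $\Delta(x)=\Delta_{\bar\nu}$ elsewhere. Outside $U$ we have $\mu\le2\bar\nu$ on the support of $g$, because $\Delta_{\bar\nu}\le\Delta_u$. By (3) and (7),
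$$
J(g;\mu)\lesssim\frac uh\Delta_h^{2\beta}+\Delta_{\bar\nu}^{2\beta}
+\frac u{n\Delta_h^q}+\frac{\bar\nu}{n\Delta_{\bar\nu}^q}+\nu_0^2
\lesssim\Big(\frac{\bar\nu}n\Big)^\gamma .
$$
Lemma 1 then gives $W_n^2(\mu)\lesssim(\bar\nu/n)^\gamma$.

**The functionals are separated.** Define
$$
\Phi(t)=\frac1B\int\frac{1-e^{-t\varphi_y(x,0)}}t\,dy,\qquad \Phi(0)=1 .
$$
This function does not depend on $x$, and its $j$th Taylor coefficient has modulus at most $1/(j+1)!$. By the formula for the Laplace functional of a Poisson process, the prior mean of $L(\mu)$ is
$$
\tau_\iota=1-\exp\Big(-2\bar\nu-\epsilon u\,\Phi(1)-\theta\int_{t>0}\Phi\,d\rho_\iota\Big).
$$
By (9), $\int\Phi\,d(\rho_0-\rho_1)=o(1)$, where this integral includes the unit atom at zero. The two exponents therefore differ by $\theta(1+o(1))$. Both tend to zero, so $\tau_1-\tau_0=\theta(1+o(1))$.

The Poisson Poincaré inequality [LP17, Theorem 18.7] states that
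$$
\operatorname{var}F(\Xi)\le\int\mathbb E\big(F(\Xi+\delta_\varphi)-F(\Xi)\big)^2\,d\Pi(\varphi).
$$
Adding a patch changes $L(\mu)$ by at most $B$. Hence
$$
\operatorname{var}L(\mu)\le2\epsilon uB\lesssim\Delta_u^{2\beta}(\Delta_u/\eta)^q=o(\theta^2),
$$
and $|L(\mu)-\tau_\iota|\le\theta/5$ with probability $1-o(1)$.

**The priors are indistinguishable.** A box of side $\asymp\eta$ contains on average $\asymp n\eta^D=1/h\ge n^c$ design points. Chernoff's inequality and a union bound over a grid show that, with probability $1-o(1)$,
$$
S_y:=\sum_i\varphi_y(Z_i)\le S\quad\text{for all }y,
$$
where $S$ is a constant. We work on this event.

First fill the hole in prior 0, so that its background becomes $2\bar\nu+\theta\chi(a/\eta)$. On $\{|a|\le2\Delta_u\}$, the masking patches have mean $\epsilon u$. By Lemma 4(b), the squared total variation cost of this change is at most
$$
e^S\,\frac{\theta^2}{\epsilon u}\,\#\{i:|A_i|\le2\Delta_u\}.
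$$
Its expectation over the design is at most $C\epsilon\,n\Delta_u^{2s}/u=C\epsilon$.

Next compare the filled prior with prior 1. We have
$$
\theta\chi(A_i/\eta)=\frac\theta B\int\varphi_y(Z_i)\,dy ,
$$
so the diffuse layer contributes to $\Lambda$ exactly as the atom of $\rho_0$ at $t=0$ would. Group the vectors $\mathbf m$ by $l=\sum_im_i$. The multinomial theorem gives
$$
\sum_{\mathbf m}|\Lambda(\mathbf m)-\Lambda'(\mathbf m)|
\le\frac\theta B\int\sum_{l\ge1}\frac{S_y^l}{l!}\,
\Big|\int t^{l-1}e^{-tS_y}\,d(\rho_0-\rho_1)(t)\Big|\,dy .
$$
Expand the exponential and apply (9). The right side is at most
$$
\frac{2M\theta}B\sum_{p>M}\frac{(2S)^p}{p!}=o(1),
$$
since $\theta/B\le Cn$ and $M=\lceil\log n\rceil$. By Lemma 4(a), the marginal laws under the two original priors are within $C\sqrt\epsilon+o(1)\le0.1$.

Lemma 3, together with (3) and (4), now gives
$$
\mathcal C_n(\nu)\gtrsim\frac{\theta^2}{(\bar\nu/n)^\gamma}\asymp\Big(\frac u{\bar\nu}\Big)^\gamma=\Big(\frac{\nu_*}{\bar\nu}\Big)^\kappa .\qquad∎
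$$

### 4.4 Proof of Proposition 1

Write $\Omega^2=n^{-\gamma}I(\mu)$, and note that $\Omega\ge\nu_0$.

**Upper bound.** Take $g(x,a)=K_{\Delta(x)}(a)$ with $\Delta(x)=\Delta_{v(x)+\nu_0}$. By (3) and (7), $b(g)\lesssim\Omega$ and $\|g\|_\infty/n\le\nu_0$. Let $R(x)=\|\mu(x,\cdot)\|_{H^s}$, so that $\int R^2\le1$. Since $K$ is the uniform density, (6) gives
$$
\frac{P(g^2\mu)}n\lesssim\int\frac{v+R\Delta^\beta}{n\Delta^q}\,dx
\le\Omega^2+\nu_0\int R\Delta^\beta\,dx\le2\Omega^2 .
$$
Now apply Lemma 1.

**Lower bound.** The function $f=c\nu_0\chi(a/\Delta_{\nu_0})$ has $\|f\|\le1$ and $nPf\le1$. It is therefore feasible, and $W_n(\mu)\gtrsim\nu_0$.

For $t=2^i\nu_0\le1$ with $i\ge0$, let $F_t=\{t<v\le2t\}$. We have
$$
\Omega^2\lesssim\nu_0^2+\sum_t|F_t|\,\Delta_t^{2\beta},
$$
and the sum has $O(\log n)$ terms. It suffices to show that $W_n^2(\mu)\gtrsim p\Delta^{2\beta}$ whenever $p=|F_t|$ and $\Delta=\Delta_t$ satisfy $p\Delta^{2\beta}\ge\nu_0^2$.

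Put $\zeta=\Delta^\beta/\sqrt p$. By (3), $\zeta\le\Delta^{2\beta}/\nu_0\le t$. Let $\psi_\Delta$ be the probability density proportional to $\chi(\cdot/\Delta)$ on $\mathbb T^d$, and define
$$
f(x,a)=\zeta\,(\mathbf 1_{F_t}*\psi_\Delta)(x)\,\chi(a/\Delta).
$$
The convolution has $L^2$-norm at most $\sqrt p$ and $H^s$-norm at most $C\sqrt p\,\Delta^{-s}$. Consequently,
$$
\|f\|\lesssim1,\qquad L(f)=\sqrt p\,\Delta^\beta,\qquad Pf^2\lesssim\Delta^{2s}=t/n .
$$

We next show that $\mu$ is rarely small where $f$ lives. Let $z=(x,0)$ with $x\in F_t$, and let $|w|\le2\Delta$. If $\mu(z+w)<t/4$, the nonnegativity of $\mu$ forces
$$
\mu(z)-2\mu(z+w)+\mu(z+2w)>t/2 .
$$
Lemma 2 applies to this second difference with $k=2>\beta$. For each $w$, the set of such $x$ therefore has measure at most $C\Delta^{2\beta}/t^2$. Integrating over $w=(y,a)$ against $\psi_\Delta(y)\chi(a/\Delta)$ gives
$$
nP\frac{f^2}{\mu+f}\le\frac{4n}tPf^2+nP\big(f\,\mathbf 1\{\mu<t/4\}\big)
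\lesssim1+\frac{n\zeta\Delta^{q+2\beta}}{t^2}=1+\frac\zeta t\le2 .
$$
A constant multiple of $f$ is thus feasible, which proves the claim. ∎

### 4.5 Proof of Theorem 2

We first analyze Stages II and III on a fixed stratum.

**Lemma 5.** *Suppose that $\beta<2$. For a fixed set $E$ of positive measure, let $m_E=\int_Ev$. Then*
$$
\mathbb E\big(\hat m_E(\hat\Delta_E)-m_E\big)^2\lesssim|E|^{1-\gamma}(m_E/n)^\gamma+\nu_0^2 .
$$

*Proof.* The function $a\mapsto\int_E\mu(x,a)\,dx$ has $H^s$-norm at most $|E|^{1/2}$. By (6), $\hat m_E(\Delta)$ has bias at most $C|E|^{1/2}\Delta^\beta$. Its variance is at most $C(m_E+|E|^{1/2}\Delta^\beta)/(n\Delta^q)$. For $\Delta\ge\Delta_{\nu_0}$, equation (3) bounds its mean-squared error by a constant times
$$
|E|\Delta^{2\beta}+\frac{m_E}{n\Delta^q}+\nu_0^2. \tag{10}
$$

The bandwidth used in Stage II is $\Delta_{\nu_0}$. The bias bound therefore gives $\mathbb ET_E\asymp m_E+\nu_0$. Also, $T_E\asymp\nu_0(1+N)$ for a binomial variable $N$, and $\mathbb E(1+N)^{-1}\le\min\{1,1/\mathbb EN\}$. Hence $\mathbb E[1/T_E]\lesssim1/(m_E+\nu_0)$.

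Since $\hat\Delta_E\ge\Delta_{\nu_0}$ is independent of the third fold, we may substitute it into (10). Jensen's inequality bounds the expectation by a constant times
$$
|E|^{1-\gamma}\Big(\frac{m_E+\nu_0}n\Big)^\gamma+\frac{m_E}n+\nu_0^2 ,
$$
where the middle term accounts for the cap at $1/2$. The claim follows from (3) and $m_E\le|E|$. ∎

**Main argument.** Since $\hat v\le nh$, there are $O(\log n)$ strata. Conditionally on the first fold, Lemma 5 and the Cauchy–Schwarz inequality bound the mean-squared error of $\hat\tau$ by
$$
C\log n\,\big(n^{-\gamma}Q+\nu_0^2\log n\big),\qquad
Q=\sum_j|E_j|^{1-\gamma}m_{E_j}^\gamma\le1. \tag{11}
$$

Let $\bar v=\mathbb E\hat v$ and $e=|v-\bar v|$, and write $I=I(\mu)\ge\bar\nu^\gamma$. The value $\bar v(x)$ is the average of $\mu$ over a box centered at $(x,0)$. Lemma 2 with $k=2$ gives
$$
\int e^2\lesssim\eta^{2\beta}=h^{2-\gamma}\bar\nu^\gamma\le(h')^{2-\gamma}I. \tag{12}
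$$

The sets counted in Stage I form a VC class. By the relative deviation inequalities [BBL05, Theorem 5.1], with probability at least $1-1/n$, the empirical and true probabilities of every set in this class are each at most twice the other plus $C\log n/n$. For large $C_0$, this and (4) imply
$$
\hat v\le2\bar v+h'/2,\qquad \bar v\le2\hat v+h'/2\qquad\text{everywhere}.
$$
We bound $Q$ on this event.

*The lowest stratum.* On $E_0$ we have $\bar v\le3h'$. If $v>6h'$, then $e\ge v/2>3h'$, and so $v\le e^2/h'$. Thus
$$
v\le(6h')^{1-\gamma}v^\gamma+e^2/h'\qquad\text{on }E_0 .
$$
By (12), $m_{E_0}\lesssim(h')^{1-\gamma}I$. Since $I\ge\bar\nu^\gamma$, it follows that
$$
m_{E_0}^\gamma\lesssim(h'/\bar\nu)^{\gamma(1-\gamma)}\,I .
$$

*The other strata.* For $j\ge1$, put $t=2^jh'$, so that $\bar v\asymp t$ on $E_j$. The weighted AM–GM inequality gives
$$
|E_j|^{1-\gamma}m_{E_j}^\gamma\le\int_{E_j}(t^\gamma+vt^{\gamma-1})\,dx .
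$$
Where $e\le\bar v/2$, we have $v\asymp t$, and the integrand is $O(v^\gamma)$. Elsewhere $t+v\lesssim e$, and the integrand is $O(e^2(h')^{\gamma-2})$. By (12), these strata contribute $O(I)$ in total.

The exceptional event contributes at most $1/n\le I$ to $\mathbb EQ$. Using (4), we obtain $\mathbb EQ\lesssim(\nu_*/\bar\nu)^\kappa(\log n)\,I$. Then (11) yields
$$
\mathbb E(\hat\tau-L(\mu))^2\lesssim(\nu_*/\bar\nu)^\kappa(\log n)^2\,n^{-\gamma}I ,
$$
and Proposition 1 completes the proof. ∎

### 4.6 Proof of Theorem 3

Put $k=\lfloor n^{1/(r+1)}\rfloor$. The notation in this section is independent of the scales in (2).

**Upper bound.** Let $\varepsilon=k/n$. An ellipsoid with semi-axes at most $j^{-r}$ has $\varepsilon$-entropy $O(\varepsilon^{-1/r})$ [CS90, Section 1.3]. Hence $\mathcal M_0$ contains an $\varepsilon$-net in $L^2(P)$ of size at most $e^{Ck}$. Add the constant $\varepsilon$ to each member, and call the resulting set $\mathcal N$. Some $\mu^\circ\in\mathcal N$ satisfies
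$$
P\frac{(\mu-\mu^\circ)^2}{\mu^\circ(1-\mu^\circ)}\le16\varepsilon .
$$

Let $\hat\mu$ maximize over $\mathcal N$ the likelihood of the first $m=\lfloor n/2\rfloor$ observations. Let $\ell(\mu')$ be the likelihood ratio of $\mu'$ to the truth, and put $H^2(\mu')=P(\sqrt{\mu'}-\sqrt\mu)^2$. Since $\ell(\hat\mu)\ge\ell(\mu^\circ)$,
$$
e^{mH^2(\hat\mu)/4}\le\Big(\sum_{\mu'\in\mathcal N}e^{mH^2(\mu')/2}\,\ell(\mu')^{1/2}\Big)^{1/2}\ell(\mu^\circ)^{-1/4}.
$$
Each summand has expectation at most one, and $\mathbb E\,\ell(\mu^\circ)^{-1}\le(1+16\varepsilon)^m$. By the Cauchy–Schwarz inequality, the left side has expectation at most $e^{Ck}$. Therefore $G=nH^2(\hat\mu)/k$ satisfies $\mathbb EG^2\le C$.

Define $\hat J(g)=J(g;\hat\mu)+k\|g\|_\infty^2/n^2$. We have $\mu\le2\hat\mu+2(\sqrt{\hat\mu}-\sqrt\mu)^2$, and likewise with $\mu$ and $\hat\mu$ exchanged. Hence, for every $g$,
$$
J(g;\mu)\le2(1+G)\,\hat J(g),\qquad \hat J(g)\le3k(1+G)\,J(g;\mu).
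$$
Choose $\hat g$ to minimize $\hat J$ within a factor of two, and average $\hat g(Z_i)Y_i$ over the remaining observations. By Lemma 1, the conditional risk is at most
$$
2J(\hat g;\mu)\le Ck(1+G)^2\,W_n^2(\mu).
$$
Taking expectations gives $\mathcal C_n(0)\le Ck$.

**Lower bound: construction.** Let $P$ be uniform on $\{1,\dots,k\}\times\{0,1,2,3\}$. Put $\delta=\epsilon\sqrt k/n$ for a small constant $\epsilon$. The space $\mathbb H$ consists of the functions
$$
f(j,0)=z_j,\quad f(j,1)=z_j+\vartheta,\quad f(j,2)=z_j+\delta\zeta-\vartheta,\quad f(j,3)=\zeta,
$$
with
$$
\|f\|^2=3^{2r+1}\Big(\vartheta^2+\zeta^2+k^{2r-1}\sum_jz_j^2\Big),\qquad L(f)=\vartheta .
$$
The kernel is bounded by $3^{-2r}$ and has rank at most $k+2$. Restricting to the subspace $\vartheta=\zeta=0$ shows that $\lambda_3\le(3k)^{-2r}$. The triple therefore belongs to $\mathfrak P_r$.

Put $h=\epsilon k/n$ and $\theta=\epsilon\delta=\epsilon h/\sqrt k$. Under both priors, take $\zeta=\epsilon$ and let the $z_j$ be independent and uniform on $\{0,h\}$. Under prior $\iota$, take $\vartheta=\iota\theta$. Since $k^rh\le\epsilon$, all of these functions lie in $\mathcal M_0$ when $\epsilon$ is small.

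**The local modulus is small.** With probability $1-o(1)$, the set $F=\{j:z_j=0\}$ has cardinality $\#F\ge k/4$. Consider the weights
$$
g_0=\frac{4k}{\#F}\mathbf 1_F\,(\mathbf 1_{a=1}-\mathbf 1_{a=0}),\qquad
g_1=\frac{4k}{\#F}\mathbf 1_F\,(\mathbf 1_{a=0}-\mathbf 1_{a=2})+4\delta\,\mathbf 1_{a=3}.
$$
Both have zero bias. Under prior $\iota$, the function $\mu$ vanishes on the support of $g_\iota$, apart from action 3. Hence
$$
W_n^2(\mu)\lesssim n^{-2}+\delta^2/n\lesssim n^{-2}.
$$

**The priors are indistinguishable.** With probability $1-o(1)$, every state is observed at most $2n/k\le1/h$ times. Condition on such a design. The outcomes in different states are then independent, and those for action 3 carry no information.

Fix a state, with $N\le1/h$ observations of actions $0,1,2$. For $z\in\{0,h\}$ and $t\in[0,\theta]$, let $Q_{z,t}$ be the product Bernoulli law with mean $z+t$ on one designated action and mean $z$ on the other two. The designated action is 2 under prior 0, and 1 under prior 1. In either case, the outcomes have law $\bar Q_\theta$, where $\bar Q_t=(Q_{0,t}+Q_{h,t})/2$. The law $\bar Q_0$ does not depend on the designated action.

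Let $R_t=dQ_{z,t}/dQ_{h,0}$, and let $x_i(t)$ be the $i$th mean minus $h$, so that $|x_i(t)|\le h$. In $L^2(Q_{h,0})$,
$$
\langle R_t,R_{t'}\rangle=\prod_{i=1}^N\Big(1+\frac{x_i(t)x_i(t')}{h(1-h)}\Big).
$$
Differentiating in $t$ and $t'$ at $t=t'$ gives
$$
\|\partial_tR_t\|_{L^2}^2\le(2N/h+4N^2)\,e^{2Nh}\le C/h^2 .
$$
Since $\bar Q_0\ge Q_{h,0}/2$, it follows that
$$
\chi^2(\bar Q_\theta\,\|\,\bar Q_0)\le C\theta^2/h^2=C\epsilon^2/k .
$$
Summing the Kullback–Leibler divergences over states and applying Pinsker's inequality, we find that the two marginal laws are within total variation distance $C\epsilon+o(1)$. Lemma 3 gives $\mathcal C_n(0)\gtrsim n^2\theta^2\asymp k$. ∎

## 5 Discussion

For binary outcomes, smoothness of the variance function is not enough for variance-dependent instance optimality. In the continuous-action model with $s<2+q/2$ and a known design, the floor on the variance can be lowered to $n^{-\beta/(\beta+D)}$ at a logarithmic cost. Lowering it by a further power of $n$ costs a power of $n$.

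These statements are non-asymptotic. The hard regression functions depend on $n$, and we make no claim of a polynomial loss at a fixed $\mu$ as $n\to\infty$.

Two questions remain open. First, when $s\ge2+q/2$, Theorem 1 still applies, but we do not know the exact exponent. The second-difference argument behind Proposition 1 no longer suffices there. Second, our estimators use the design, and we do not know whether the same prices can be attained without knowledge of the behavioral policy.
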